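# NEAREST-NEIGHBOR LIMIT LAWS FOR FRACTAL DISTRIBUTIONS WITH OVERLAPS AND UNEQUAL RATIOS

Claude

*Autonomous unpublished manuscript*

We study the log minimum distance for samples from the image of a stationary ergodic digit sequence under a system of similarities of the line. The ratios may differ and the pieces may overlap. Take any nondegenerate analytic one-parameter family of such systems. We show that outside one parameter set of Hausdorff dimension zero, and for every ergodic digit law whose entropy is positive and below the Lyapunov exponent, the log mass of a small interval equals the log probability of a cylinder up to an error bounded in probability. Under Ibragimov's mixing conditions this extends the Gaussian limit theorem of Cutler and Dawson to these systems. The exceptional set can be residual. When the entropy equals the Lyapunov exponent, the same mixing conditions give a half-normal limit at almost every parameter of a transversal family with fixed ratios.

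*Key words and phrases.* Nearest neighbor, self-similar system, overlaps, entropy, inverse theorem, half-normal law.

## 1. Introduction and preliminaries.

1.1. *Introduction.* Nearest-neighbor distances give consistent estimates of local dimension, and their precision is governed by the fluctuations of the mass of small balls. Cutler and Dawson (1990) proved that the log minimum distance is asymptotically Gaussian for measures defined by a mixing sequence of digits in an integer base. They compared an interval with three adjacent cylinders and applied the central limit theorem for entropy of Ibragimov (1962). Leplaideur and Saussol (2009) obtained Gaussian fluctuations for the log mass of balls under Gibbs measures of skew expanding maps.

When the pieces of a fractal overlap, an interval may meet exponentially many cylinders of its own size. The first-order theory is nevertheless well developed. Hochman (2014) found the dimension of self-similar measures outside a zero-dimensional set of parameters, and Jordan and Rapaport (2021) treated ergodic digits. For independent digits, Kittle and Kogler (2026) and OpenAI (2026) give the dimension at every parameter. These results determine the log mass of an interval of radius $e^{-s}$ up to $o(s)$, whereas a limit law requires $o(s^{1/2})$.

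Finer information is available in special situations. Cheng, Fang, Ma and Zhang (2026) use arithmetic separation to prove a central limit theorem for the log masses of finite Bernoulli sums in a Salem base. Simon and Xiao (2026) bound the dimension of the overlap at almost every parameter of a transversal family. They also show that exponential separation alone does not give the overlap smaller dimension than the attractor.

Our main result reduces the error to a quantity bounded in probability, outside a zero-dimensional set of parameters, whenever the entropy is positive and below the Lyapunov exponent. It requires neither transversality nor equal ratios nor independent digits. In Section 3 we describe three ways in which a nondegenerate Gaussian limit can fail.

1.2. *Local mass and the log minimum distance.* Let $X,X_1,X_2,\dots$ be i.i.d. with law $\nu$ on $\mathbb R$. Write $I(x,\varepsilon)=[x-\varepsilon,x+\varepsilon]$ and
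$$\rho_n(X)=\min_{i\le n}|X_i-X|,\qquad \Gamma(s)=-\log\nu(I(X,e^{-s})).$$
For positive constants $\alpha$ and $\chi$, specified in Section 1.3, put
$$L_n(X)=(\chi\log n)^{1/2}\left\{\frac{\log\rho_n(X)}{\log(1/n)}-\frac1\alpha\right\}.$$

LEMMA 1.2.1. (a) *If $(\chi/s)^{1/2}(\alpha s-\Gamma(s))\to_{\mathscr D}G$ as $s\to\infty$, then $L_n(X)\to_{\mathscr D}\alpha^{-3/2}G$.*

(b) *If $\Gamma(s)-\alpha s=O_P(1)$, then $\log\rho_n(X)+(\log n)/\alpha=O_P(1)$.*

PROOF. We have $P(\rho_n(X)>e^{-s})=E(1-e^{-\Gamma(s)})^n$. Hence for $b>0$,
$$P(\Gamma(s)\ge\log n+b)-e^{-b}\le P(\rho_n(X)>e^{-s})\le P(\Gamma(s)>\log n-b)+e^{-b}.\tag{1.2.1}$$
For (a) take $s=(\log n)/\alpha+y((\log n)/\chi)^{1/2}$, so that the middle term is $P(L_n(X)<y)$. As $n\to\infty$ and then $b\to\infty$, both bounds tend to $P(G<\alpha^{3/2}y)$ at continuity points. For (b) take $s=(\log n)/\alpha\pm y$ with $y$ large and $b=\alpha y/2$. □

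1.3. *The family of measures.* Let $\Lambda=\{0,\dots,m-1\}$, $m\ge2$, and let $J$ be a compact interval of positive length. For $t\in J$ consider the maps
$$f_i(x)=r_i(t)x+a_i(t),\qquad 0<|r_i(t)|<1,\quad i\in\Lambda,$$
where $r_i$ and $a_i$ are real analytic near $J$. For a word $u=u_1\cdots u_k$, let $f_u=f_{u_1}\circ\dots\circ f_{u_k}$ and let $r_u$ be its ratio. For $\omega\in\Lambda^{\mathbb N}$, let $\pi_t(\omega)=\lim_k f_{\omega_1\cdots\omega_k}(0)$. Throughout we assume Hochman's nondegeneracy condition:
$$\pi_t(\omega)-\pi_t(\omega')\text{ is not identically zero on }J\text{ when }\omega\ne\omega'.\tag{1.3.1}$$
Any system $r_ix+a_i$ with distinct $a_i$ belongs to such a family, namely $tr_ix+a_i$. Indeed, the difference in (1.3.1) is then a nonzero power series in $t$. Call $t$ *separated* if some bounded open interval $O$ has pairwise disjoint images $f_i(O)\subset O$.

Let $Z=(Z_j)_{j\in\mathbb Z}$ be a stationary ergodic sequence in $\Lambda$, with law $P$ and entropy $h$, and let $T$ be the shift. Let $\mu=\mu_t$ be the law of $X=\pi_t(Z_1Z_2\cdots)$. Set
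$$\ell_i=-\log|r_i(t)|,\qquad \chi=E\ell_{Z_0},\qquad \alpha=h/\chi.$$
Let $\chi_-$ and $\chi_+$ be the minimum and maximum of $\ell_i$ over all $i$ and $t$. We use the following first-order result.

THEOREM 1.3.1 [Jordan and Rapaport (2021)]. *Suppose that, for some $c>0$ and all large $k$, $|f_u(0)-f_{u'}(0)|\ge c^k$ for all distinct $u,u'\in\Lambda^k$. Then, for every ergodic $P$ and $\mu$-almost all $x$, $\log\mu(I(x,\varepsilon))/\log\varepsilon\to\min(1,\alpha)$ as $\varepsilon\to0$.*

The cylinder corresponding to radius $e^{-s}$ is given by
$$\tau(s)=\min\{n:\ell_{Z_1}+\dots+\ell_{Z_n}\ge s\},\qquad W_s=Z_1\cdots Z_{\tau(s)}.$$
Expressions such as $P(W_s)$ denote the probability of the observed value. Define
$$H_j=\log P(Z_j\mid Z_{j-1},Z_{j-2},\dots),\qquad \xi_j=-H_j-\alpha\ell_{Z_j},\qquad S_n=\sum_{j=1}^n\xi_j.$$
Then $E\xi_j=0$.

Our mixing conditions are exactly those of Cutler and Dawson. Let $\beta(n)$ be the supremum of $|P(AB)-P(A)P(B)|$ over $A\in\mathscr F_0=\sigma(Z_j:j\le0)$ and $B\in\sigma(Z_j:j\ge n)$. Let
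$$\theta(n)=\max_iE\big|P(Z_0=i\mid Z_{-1},Z_{-2},\dots)-P(Z_0=i\mid Z_{-1},\dots,Z_{-n})\big|.$$
The conditions are
$$\sum_n\beta(n)^{1-\delta}<\infty,\qquad\sum_n\theta(n)^{1/2-\varepsilon}<\infty\qquad\text{for some small }\delta,\varepsilon>0.\tag{1.3.2}$$
When they hold, we put $\sigma^2=E\xi_0^2+2\sum_{j\ge1}E\xi_0\xi_j$.

1.4. *Summary of main results.* There is a set $\mathscr E\subset J$ of Hausdorff dimension zero, depending only on the family and containing no separated parameter, with the following properties. Let $t\notin\mathscr E$, let $P$ be ergodic with $0<h<\chi$, and let $\nu\ll\mu$. Then
$$\Gamma(s)=-\log P(W_s)+O_P(1)$$
(Theorem 2.3). If (1.3.2) also holds, then
$$L_n(X)\to_{\mathscr D}N(0,\sigma^2/\alpha^3)$$
(Theorem 2.4). The main theorem of Cutler and Dawson is the case of the separated parameter $t=1/m$ in the family $f_i(x)=t(x+i)$, since their assumption $\sigma^2\ne0$ forces $0<h<\log m$.

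If $\sigma^2=0$ in Theorem 2.4, then $\log\rho_n(X)+(\log n)/\alpha$ is bounded in probability (Theorem 3.1). If instead $h=\chi$ and (1.3.2) holds, then $L_n(X)\to_{\mathscr D}|N(0,\sigma^2)|$ at almost every parameter of a transversal family with fixed ratios (Theorem 3.2). Finally, $\mathscr E$ cannot in general be taken countable, or even meager (Theorem 3.3).

## 2. The Gaussian case ($0<h<\chi$).

The main task is to show that only an exponentially small fraction of typical words lie next to a typical word with a different first letter. If this fails at a parameter, we show that nearly as many pairs of words have almost the same difference *as a function of $t$*. There are few such functions, and one of them must nearly vanish at the given parameter. Both steps use the following inverse theorem.

Until the end of the proof of Theorem 2.2, all logarithms are to base 2, including those in $h$, $\chi$ and $\chi_\pm$. We write $\mathrm H$ for Shannon entropy and $\mathsf u_A$ for the uniform probability vector on a finite set $A$. The constant $C$ may change from line to line.

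THEOREM 2.1 (Shmerkin). *Given $\varepsilon>0$ and $D_0$, there are an integer $D\ge D_0$ and $\varepsilon'>0$ such that the following holds for all large multiples $N$ of $D$. Let $A,\Pi\subset2^{-N}\mathbb Z\cap[0,1)$ satisfy*
$$\|\mathsf u_A*\mathsf u_\Pi\|_2\ge2^{-\varepsilon'N}\|\mathsf u_A\|_2.$$
*Then there are a nonempty $A'\subset A$, a number $y\in2^{-N}\mathbb Z$ with $A'+y\subset[0,1)$, and integers $R_i$, $0\le i<N/D$, such that:*

(a) *each dyadic interval of length $2^{-iD}$ meeting $A'+y$ contains exactly $R_i$ dyadic intervals of length $2^{-(i+1)D}$ meeting $A'+y$;*

(b) *$R_i\ge2^{(1-\varepsilon)D}$ for at least $(\log|\Pi|-\varepsilon N)/D$ indices $i$.*

PROOF. This is a special case of Shmerkin (2019), Theorem 2.1, in the form given by Rossi and Shmerkin (2018), Theorem 2.2. □

Change coordinates by $x\mapsto c(x-\pi_t(000\cdots))$, with $c>0$ a small constant. This preserves analyticity and (1.3.1), and gives $a_0\equiv0$ and $|\pi_t|\le1/4$. We use these coordinates through Theorem 2.2. In them, put $x_u(t)=f_u(0)=\pi_t(u000\cdots)$, so that
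$$x_{uw}=x_u+r_ux_w.$$
Let $\mathcal D$ be the class of functions $\Delta(t)=\pi_t(\omega)-\pi_t(\omega')$ with $\omega_1\ne\omega_1'$. Part (a) of the next lemma and the first assertion of (b) are due to Hochman (2014). We include their short proofs.

LEMMA 2.1. (a) *There is $\kappa>0$ such that, for all $\Delta\in\mathcal D$ and $0<\rho<1$, the set $\{t\in J:|\Delta(t)|\le\rho\}$ is covered by $C$ intervals of length $C\rho^\kappa$.*

(b) *There is a set $\mathscr E_0$ of Hausdorff dimension zero such that every $t_0\in J\setminus\mathscr E_0$ satisfies the hypothesis of Theorem 1.3.1 and has the following property. For each $\delta>0$ there is $Q$ such that, for large $k$ and every $F=x_u-x_{u'}-x_v+x_{v'}$ formed from words of length $k$,*
$$|F(t_0)|\le2^{-Qk}\quad\Longrightarrow\quad|F(t)|\le2^{-\chi_+k}\ \text{ for }t\in J,\ |t-t_0|\le2^{-\delta k}.\tag{2.1}$$

PROOF. The functions $t\mapsto\pi_t(\omega)$ are holomorphic and uniformly bounded on a common complex neighborhood of $J$, and depend continuously on $\omega$. So their derivatives of each order are uniformly bounded on $J$ and jointly continuous.

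By (1.3.1) and compactness, there are $j_0\ge1$ and $c>0$ with $\max_{j\le j_0}|\Delta^{(j)}(t)|\ge c$ for all $\Delta\in\mathcal D$ and $t\in J$. Cut $J$ into boundedly many intervals, on each of which some $|\Delta^{(j)}|$, $j\le j_0$, stays above $c/2$. We may assume $\rho<c/2$, so intervals with $j=0$ do not meet the sublevel set. If $j\ge1$ and the interval contains $j+1$ points of the sublevel set at mutual distances at least $\varepsilon$, their divided difference gives $c/(2\,j!)\le(j+1)\rho\varepsilon^{-j}$. This proves (a) with $\kappa=1/j_0$.

For distinct $u,u'\in\Lambda^k$ we have $|x_u-x_{u'}|\ge2^{-\chi_+k}|\Delta|$ for some $\Delta\in\mathcal D$. By (a), the parameters at which some such difference is at most $2^{-Qk}$, for infinitely many $k$, have dimension at most $2\log m/(\kappa(Q-\chi_+))$. The intersection of these sets over large $Q$ has dimension zero. We put it into $\mathscr E_0$.

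For integers $j\ge0$ and $Q>Q'\ge1$, let $\mathscr E(j,Q',Q)$ be the set of $t$ such that, for infinitely many $k$, one of the at most $m^{4k}$ functions $F$ satisfies
$$|F^{(j)}(t)|\le2^{-Qk},\qquad|F^{(j+1)}(t)|>2^{-Q'k}.$$
Cut $J$ into $C2^{Q'k}$ intervals on which $F^{(j+1)}$ varies by less than $2^{-Q'k}/2$. Within each, the solutions lie in an interval of length $4\cdot2^{-(Q-Q')k}$. Hence
$$\dim\mathscr E(j,Q',Q)\le\frac{4\log m+Q'}{Q-Q'},$$
and we may add $\bigcup_{j,Q'}\bigcap_Q\mathscr E(j,Q',Q)$ to $\mathscr E_0$.

Let $t_0\notin\mathscr E_0$. For each $j$ and $Q'$ there is $Q>Q'$ such that, for large $k$, $|F^{(j)}(t_0)|\le2^{-Qk}$ forces $|F^{(j+1)}(t_0)|\le2^{-Q'k}$. Fix an integer $j_1>\chi_+/\delta$. Choosing the exponents downward from $j_1$, we find $Q$ such that $|F(t_0)|\le2^{-Qk}$ forces $|F^{(j)}(t_0)|\le2^{-(\chi_++1)k}$ for all $j\le j_1$. Taylor's formula gives (2.1). □

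For a word $v$, let $P_v$ be the stationary law carried by the periodic orbit of $\cdots vvv\cdots$. For a weakly open set $U$ of stationary laws, let $\mathcal T_n(U)=\{v\in\Lambda^n:P_v\in U\}$. Call a sequence of sets $\mathcal T_n\subset\Lambda^n$ *typical* if $P_v\to P$ uniformly over $v\in\mathcal T_n$. Here $n$ may run through a subsequence.

For a typical sequence, the usual count of words with given block frequencies yields $|\mathcal T_n|\le2^{hn+o(n)}$. If $t_n\to t_0$, then $|r_v(t_n)|=2^{-\chi n+o(n)}$ uniformly on $\mathcal T_n$, with $\chi$ evaluated at $t_0$. For fixed $q\ge2$, the prefixes of length $\lfloor n/q\rfloor$ and the complementary suffixes are again typical. Indeed, their limiting laws have $P$ as a proper convex combination, and an ergodic law is extreme.

In the next two lemmas, $t_0\notin\mathscr E_0$, $0<h<\chi=\chi(t_0)$, $t_n\to t_0$, and $\mathcal T_n$ is typical. The first lemma adapts Hochman's idea of uniform entropy dimension to arbitrary distributions on typical words.

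LEMMA 2.2. *Let $V$ be any random element of $\mathcal T_n$, let $y_n\in\mathbb R$, and let $N=\chi n+o(n)$ be an integer. For integers $s\ge0$ put $Y_s=\lfloor2^s(x_V(t_n)+y_n)\rfloor$ and $a(s)=\mathrm H(Y_s)$.*

(a) *$\mathrm H(V)=a(N)+o(n)$. In particular, any interval of length $2^{-\chi n+o(n)}$ contains $x_v(t_n)$ for at most $2^{o(n)}$ words $v\in\mathcal T_n$.*

(b) *For each $\eta>0$ there is $D_0=D_0(\eta,P,t_0)$ such that, for fixed $D\ge D_0$ dividing $N$ and large $n$,*
$$\sum_{0\le i<N/D}\big(a((i+1)D)-a(iD)-\alpha D\big)^+\le\eta n.$$

PROOF. Let $\eta$ be small, let $p\ge1/\eta$ be a large integer, and put $d=\lfloor(\chi-\eta)p\rfloor$. Constants $C$ will not depend on $\eta$ or $p$. At the parameter $t_0$, let $\mathcal G$ consist of the prefixes $g\in\Lambda^p$ of those $\omega$ for which
$$P(g)\ge2^{-(h+\eta)p},\qquad|r_g|<2^{-d},\qquad\mu(I(\pi_{t_0}(\omega),2^{1-d}))\le2^{-(\alpha-\eta)d}.$$
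By the Shannon–McMillan–Breiman theorem, the ergodic theorem and Theorem 1.3.1, we can fix $p$ so that $P(\mathcal G)>1-\eta$. Clearly $|\mathcal G|\le2^{(h+\eta)p}$.

If several points $x_g$, $g\in\mathcal G$, lie in an interval of length $2^{-d}$, all their cylinders project into one of the intervals $I(\pi_{t_0}(\omega),2^{1-d})$ above. So there are at most $2^{(h+\eta)p-(\alpha-\eta)d}\le2^{C\eta p}$ such words. As $\mathcal G$ is finite, this bound (with a larger $C$) and the inequality $|r_g|<2^{-d}$ hold at $t_n$ for large $n$. We now work at $t_n$.

Extend $V$ by zeros. Let $V_s$ be its shortest prefix with $|r_{V_s}|\le2^{-s}$, and let $b(s)=\mathrm H(V_s)$. Both $a$ and $b$ are nondecreasing with bounded increments, and $\mathrm H(Y_s\mid V_s)\le1$. Also $V_N$ has length $n+o(n)$, so $\mathrm H(V\mid V_N)=o(n)$.

Let $q_s$ be the probability that the $p$ letters following $V_s$ do not form a word of $\mathcal G$. A given position ends $V_s$ for at most $C$ values of $s$. Typicality therefore gives $\sum_{s<N}q_s\le C\eta n$ for large $n$.

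Given $V_s$, there are at most $2^{Cp}$ possibilities for $V_{s+d}$. If the next $p$ letters form $g\in\mathcal G$, then $V_s$ and $g$ determine $V_{s+d}$, while $V_s$ and $Y_{s+d}$ confine $x_g$ to an interval of length $C2^{-d}$. Thus, with $e_s=C(\eta+q_s)p$,
$$b(s+d)-b(s)\le\alpha d+e_s,\qquad\mathrm H(V_{s+d}\mid V_s,Y_{s+d})\le e_s-1.$$
The second inequality gives
$$a(s+d)-a(s)=\mathrm H(Y_{s+d}\mid Y_s)\ge\mathrm H(Y_{s+d}\mid V_s)-1\ge b(s+d)-b(s)-e_s.$$
Let $\gamma_s\ge0$ be the difference between the two ends of this chain. Then
$$a(s+d)-a(s)\le\alpha d+\gamma_s,\tag{2.2}$$
and telescoping gives
$$\sum_{s<N}\gamma_s=\sum_{s<N}e_s+d\,(a(N)-b(N))+O(d^2).$$
Since $\gamma_s\ge0$ and $a(N)\le b(N)+1$, for large $n$ we obtain
$$b(N)-a(N)\le C\eta n,\qquad\sum_{s<N}\gamma_s\le C\eta dn.\tag{2.3}$$

We have $a(N)\le\mathrm H(V)\le b(N)+o(n)$, and $\eta$ is arbitrary. This proves the first assertion of (a). For the second, take $V$ uniform on the words in a most populated dyadic interval of length $2^{-N}$.

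For (b), sum (2.2) over $iD\le s<(i+1)D$ and divide by $d$:
$$a((i+1)D)-a(iD)-\alpha D\le d+\frac1d\sum_{iD\le s<(i+1)D}\gamma_s.$$
By (2.3), the sum in (b) is at most $dN/D+C\eta n$. Take $D_0=d/\eta$ and rescale $\eta$. □

LEMMA 2.3. *Let $B_n\subset\mathbb R$ be covered by $2^{hn+o(n)}$ intervals of length $2^{-\chi n}$, and let $\Pi_n\subset\mathbb R$ have diameter at most $2^{o(n)}$. Suppose that, uniformly in $c\in\Pi_n$,*
$$\#\{v\in\mathcal T_n:x_v(t_n)+c\in B_n\}\ge2^{hn-o(n)}.$$
*Then $\Pi_n$ is covered by $2^{o(n)}$ intervals of length $2^{-\chi n}$.*

PROOF. Suppose that along a subsequence at least $2^{3\delta n}$ intervals are needed, where $\delta>0$. Take $D_0$ from Lemma 2.2(b) with $\eta=\delta(1-\alpha)/4$. Take $D$ from Theorem 2.1 with $\varepsilon=\min\{(1-\alpha)/2,\ \delta/(2\chi)\}$. Let $N=\chi n+O(1)$ be a multiple of $D$.

After translating $B_n$ and $\Pi_n$ together, we may assume that $\Pi_n$ meets at least $2^{2\delta n}$ dyadic subintervals of $[0,1)$ of length $2^{-N}$. Let $\Pi$ be the set of their left endpoints. Obtain $A$ by rounding the points $x_v(t_n)+1/2$, $v\in\mathcal T_n$, down to $2^{-N}\mathbb Z$. Let $B$ consist of the grid points within $2^{1-N}$ of $B_n+1/2$. Then $|A|,|B|\le2^{hn+o(n)}$.

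By Lemma 2.2(a), $|(A+c)\cap B|\ge2^{hn-o(n)}$ for each $c\in\Pi$. So $\mathsf u_A*\mathsf u_\Pi$ gives $B$ mass at least $2^{-o(n)}$, and the Cauchy–Schwarz inequality yields
$$\|\mathsf u_A*\mathsf u_\Pi\|_2^2\ge2^{-o(n)}/|B|\ge2^{-o(n)}\|\mathsf u_A\|_2^2.$$
Theorem 2.1 now provides $A'$ and $y$, with $R_i\ge2^{(1-\varepsilon)D}$ for at least $\delta n/D$ indices. Choose one word for each point of $A'$, let $V$ be uniform on these words, and put $y_n=y+1/2$. Then $a((i+1)D)-a(iD)=\log R_i$. The sum in Lemma 2.2(b) is therefore at least $\delta(1-\alpha)n/2=2\eta n$, a contradiction. □

For $K\ge1$, say that two words $v,v'$, possibly of different lengths, *collide* if
$$v_1\ne v_1',\qquad K^{-1}\le|r_{v'}/r_v|\le K,\qquad|x_v-x_{v'}|\le K|r_v|.$$
Let $\mathcal B_n(U)$ be the set of $v\in\mathcal T_n(U)$ that collide with some $v'$ having $P_{v'}\in U$.

THEOREM 2.2. *There is a set $\mathscr E_1\subset J$ of Hausdorff dimension zero with the following property. If $t\notin\mathscr E_1$, $P$ is ergodic with $0<h<\chi$, and $K\ge1$, then there are a neighborhood $U$ of $P$ and $h'<h$ such that $|\mathcal B_n(U)|\le2^{h'n}$ for all large $n$.*

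PROOF. Let $\mathscr E_1$ be the set of parameters at which the assertion fails for some $P$ and $K$. Fix $\delta>0$. It suffices to prove
$$\dim(\mathscr E_1\setminus\mathscr E_0)\le4\delta/(\kappa\chi_-).\tag{2.4}$$

*Step 1: many pairs have nearly the same difference.* Let $t_0\in\mathscr E_1\setminus\mathscr E_0$, and take $P$ and $K$ for which the assertion fails. Take $Q$ from (2.1) and an integer $q\ge2$ with $\chi(q-1)\ge Q$. In this step all quantities are evaluated at $t_0$ unless indicated.

Shrink $U$ to $P$ and let $h'\uparrow h$. Along a subsequence we obtain typical sets $\mathcal V_n$ of size $2^{hn-o(n)}$, in which each $v$ collides with a chosen $v'$, and $P_{v'}\to P$ uniformly. The words $v'$ have length $n+o(n)$. Truncate them, or pad them with zeros, to length $n$. They remain typical, and
$$|x_v-x_{v'}|\le2^{-\chi n+o(n)}.\tag{2.5}$$

Put $k=\lfloor n/q\rfloor$ and write $v=uw$, $v'=u'w'$ with $u,u'\in\Lambda^k$. The ratio of a word depends only on its letter counts. At the cost of a polynomial factor in $|\mathcal V_n|$, we may therefore assume that $r_u$ and $r_{u'}$ each take a single value.

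By (2.5), $|x_u-x_{u'}|\le2^{-\chi k+o(n)}$. So by Lemma 2.2(a) each $u$ occurs with at most $2^{o(n)}$ words $u'$, and there are at most $2^{hk+o(n)}$ pairs $(u,u')$. Each pair occurs with at most $2^{h(n-k)+o(n)}$ suffixes $w$. Discard the pairs having fewer than half the average number of suffixes. At least $2^{hk-o(n)}$ pairs remain, each with at least $2^{h(n-k)-o(n)}$ suffixes.

For a remaining pair put $c=(x_u-x_{u'})/r_u$. Then $|c|\le2^{o(n)}$, and for each of its suffixes (2.5) gives
$$\big|x_w+c-(r_{u'}/r_u)x_{w'}\big|\le2^{-\chi(n-k)+o(n)}.$$
The points $(r_{u'}/r_u)x_{w'}$ all lie in one set of size at most $2^{h(n-k)+o(n)}$. By Lemma 2.3 at length $n-k$, the numbers $c$ lie in $2^{o(n)}$ intervals of length $2^{-\chi(n-k)}\le2^{-Qk}$.

Keep the pairs belonging to a most populated one of these intervals. Choose one kept pair and let $\Delta_k\in\mathcal D$ be its difference function $x_u-x_{u'}$. By (2.1), every kept pair satisfies
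$$|x_u(t)-x_{u'}(t)-\Delta_k(t)|\le2^{-\chi_+k}\qquad(t\in J,\ |t-t_0|\le2^{-\delta k}).\tag{2.6}$$
The kept pairs involve $2^{hk-o(k)}$ distinct words $u$. Moreover, for large $k$ in our subsequence,
$$|\Delta_k(t_0)|\le2^{-\chi_-k/2}.\tag{2.7}$$

*Step 2: few values can be shared by many pairs.* Fix an integer $M\ge2$ with $\delta M\ge\chi_+$. Consider triples $(U,h',J')$, where $U$ belongs to a countable base for the stationary laws, $h'>0$ is rational, and $J'$ is the intersection of $J$ with an open interval having rational endpoints. Let $\Pi_k(t)$ be the set of $c$ for which at least $2^{h'k}$ words $u\in\mathcal T_k(U)$ satisfy
$$|x_u(t)-x_{u'}(t)-c|\le2^{-\chi_+k}\quad\text{for some }u'\in\mathcal T_k(U).$$
Call the triple *admissible* if, for all large $k$ and all $t\in J'$, the set $\Pi_k(t)$ is covered by at most $2^{\delta k/M}$ intervals of length $2^{-\chi_-k}$.

For $t_0$ and $P$ as in Step 1, some admissible triple has $P\in U$, $h'<h$ and $t_0\in J'$. Otherwise, shrink $U$ to $P$ and $J'$ to $t_0$, and let $h'\uparrow h$. Along a subsequence we obtain $t_k\to t_0$ and bounded sets $\Pi_k(t_k)$ violating the covering bound. This contradicts Lemma 2.3, applied to $-\Pi_k(t_k)$ with $B_k$ the $2^{-\chi_+k}$-neighborhood of the points $x_{u'}(t_k)$.

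*Step 3: covering the parameters.* Fix an admissible triple. Divide $J$ into $\lceil|J|2^{\delta k}\rceil$ equal closed intervals, and mark $M$ equally spaced nodes in each, including its endpoints. Let $G_k$ be the set of $t$ that lie in one of these intervals contained in $J'$, and for which some $\Delta\in\mathcal D$ satisfies
$$|\Delta(t)|\le2^{-\chi_-k/2},\qquad\Delta(z)\in\Pi_k(z)\text{ at each node }z\text{ of that interval}.$$
By (2.6) and (2.7), each $t_0\in\mathscr E_1\setminus\mathscr E_0$ lies in $\limsup_kG_k$ for the triple supplied by Step 2.

On one interval of the division, classify the functions satisfying the node condition according to the covering intervals containing their $M$ node values. There are at most $2^{\delta k}$ classes. By Lagrange interpolation and the uniform bound on $M$th derivatives, two functions in one class differ throughout the interval by at most
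$$C(2^{-\chi_-k}+2^{-\delta Mk})\le C2^{-\chi_-k}.$$
Choose a representative $\Delta^*$ from each class. Then $G_k$ lies in the union of at most $C2^{2\delta k}$ sets $\{|\Delta^*|\le C2^{-\chi_-k/2}\}$. By Lemma 2.1(a), it is covered by $C2^{2\delta k}$ intervals of length $C2^{-\kappa\chi_-k/2}$. Thus $\limsup_kG_k$ has dimension at most $4\delta/(\kappa\chi_-)$. There are countably many triples, so (2.4) follows. □

We return to natural logarithms, and let $\mathscr E$ be $\mathscr E_1$ with the separated parameters removed. For $\nu\ll\mu$ with density $\varphi$, define $d\tilde P=\varphi(X)\,dP$. Under $\tilde P$ the basepoint $X$ has law $\nu$.

THEOREM 2.3. *Let $t\notin\mathscr E$, let $P$ be ergodic with $0<h<\chi$, and let $\nu\ll\mu$. Then, under $\tilde P$,*
$$\Gamma(s)=-\log P(W_s)+O_P(1)\qquad\text{as }s\to\infty.$$

PROOF. Boundedness in probability passes from $P$ to $\tilde P$. Also $\nu(I(X,\varepsilon))/\mu(I(X,\varepsilon))\to\varphi(X)\in(0,\infty)$ $\tilde P$-a.s. So we may take $\nu=\mu$.

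Now let $Y_s=\lfloor e^sX\rfloor$. The ratio $\mu(I(X,e^{-s}))/P(Y_s)$ is at least 1, and summing over neighboring cells shows that its mean is at most 3. (This device is from Lemma 2.2 of Cutler and Dawson.) Furthermore,
$$\log P(Y_s)-\log P(W_s)=\log P(Y_s\mid W_s)-\log P(W_s\mid Y_s).$$
Given $W_s$, there are boundedly many values of $Y_s$, so the first term on the right is $O_P(1)$. It remains to prove
$$\log P(W_s\mid Y_s)=O_P(1).\tag{2.8}$$
If $t$ is separated, the intervals $f_w(O)$ for the possible values $w$ of $W_s$ are disjoint and have length comparable to $e^{-s}$. Then $Y_s$ leaves boundedly many possibilities for $W_s$, and (2.8) follows. So assume $t\notin\mathscr E_1$.

For every event $A$, stationarity gives
$$P(T^{\tau(s)}Z\in A)\le\sum_nP\big(Z\in A,\ \ell_{Z_{-n+1}}+\dots+\ell_{Z_0}\in[s,s+\chi_+)\big)\le CP(A).\tag{2.9}$$
Let $Z'$ be a conditionally independent copy of $Z$ given $Y_s$. Then $Z'$ has law $P$ and $|X-X'|\le e^{-s}$. If $W_s\ne W_s'$, neither word is a prefix of the other, so $W_s=uv$ and $W_s'=uv'$ with $v_1\ne v_1'$. Both $|r_ur_v|$ and $|r_ur_{v'}|$ are comparable to $e^{-s}$. Hence $v$ and $v'$ collide, with $K$ depending only on the family. Take $U$ and $h'$ from Theorem 2.2 for this $K$.

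Let $A_j$ be the event that, for some $n\ge j$, the word $Z_{-n+1}\cdots Z_0$ lies outside $\mathcal T_n(U)$ or inside $\mathcal B_n(U)$. Apply the ergodic and Shannon–McMillan–Breiman theorems to the reversed sequence. Almost surely, this word eventually lies in $\mathcal T_n(U)$ and has probability at most $e^{-(h+h')n/2}$. The words of $\mathcal B_n(U)$ obeying that bound have total probability at most $e^{-(h-h')n/2}$ for large $n$. By the Borel–Cantelli lemma, $P(A_j)\to0$.

By (2.9), outside an event of probability $CP(A_j)$, neither $Z$ nor $Z'$, shifted by its own stopping time, lies in $A_j$. In that case $v$ and $v'$ cannot both have length at least $j$. Their ratios are comparable, so both have length at most $Cj$. Thus $W_s$ belongs to a list of at most $C_j$ words determined by $W_s'$, with $C_j$ independent of $s$. Conditional independence now gives
$$P\big(P(W_s\mid Y_s)\le\varepsilon\big)\le CP(A_j)+C_j\varepsilon$$
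uniformly in $s$. Choose $j$ large and then $\varepsilon$ small to obtain (2.8). □

With unequal ratios $\tau(s)$ is random, so we need a functional version of Ibragimov's theorem.

LEMMA 2.4. *Assume* (1.3.2). *Then*
$$\sup_n\Big|\log P(Z_1,\dots,Z_n)+\alpha\sum_{j=1}^n\ell_{Z_j}+S_n\Big|<\infty\quad\text{a.s.},\tag{2.10}$$
$$\sum_{k\ge1}E\big[(1+|\xi_0|)\,|E(\xi_k\mid\mathscr F_0)|\big]<\infty.\tag{2.11}$$
*The series for $\sigma^2$ converges absolutely. Under every probability $\tilde P\ll P$, the process $n^{-1/2}S_{\lfloor nu\rfloor}$ converges weakly to $\sigma$ times standard Brownian motion.*

PROOF. Let $H_j^{(n)}=\log P(Z_j\mid Z_{j-1},\dots,Z_{j-n})$. Each of $-H_j$ and $-H_j^{(n)}$ exceeds $x$ with probability at most $me^{-x}$, so their moments of each order are uniformly bounded. The inequality $a\min(|\log(a/b)|,1)\le2|a-b|$ gives
$$E\min(|H_0-H_0^{(n)}|,1)\le2m\theta(n).$$
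By Hölder's inequality, $\|H_0-H_0^{(n)}\|_2\le C\theta(n)^{1/2-\varepsilon}$, which is summable. The supremum in (2.10) is at most $\sum_j|H_j-H_j^{(j-1)}|$, so (2.10) holds.

Let $G$ be $\mathscr F_0$-measurable with $|G|\le1+|\xi_0|$. Replace $H_k$ by $H_k^{(\lfloor k/2\rfloor)}$ in $\xi_k$. Davydov's inequality bounds the covariance of two variables with strong mixing coefficient $\beta$ by $C\beta^{1-\delta}$ times the product of their $L^{2/\delta}$ norms. Hence
$$|EG\xi_k|\le C\theta(\lfloor k/2\rfloor)^{1/2-\varepsilon}+C\beta(\lceil k/2\rceil)^{1-\delta}.$$
Taking $G=(1+|\xi_0|)\operatorname{sign}E(\xi_k\mid\mathscr F_0)$ proves (2.11), and with it the absolute convergence.

Dedecker and Rio (2000) prove the invariance principle for a centered, square-integrable, adapted, stationary ergodic sequence whenever $\sum_k\xi_0E(\xi_k\mid\mathscr F_0)$ converges in $L^1$. This gives the last assertion under $P$. By Zweimüller (2007), an invariance principle for ergodic sums under $P$ holds, with the same limit, under every probability $\tilde P\ll P$. □

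The main theorem now follows.

THEOREM 2.4. *For every analytic family satisfying* (1.3.1) *there is a set $\mathscr E\subset J$ of Hausdorff dimension zero, containing no separated parameter, such that the following holds for all $t\in J\setminus\mathscr E$. Let $P$ satisfy* (1.3.2) *and $0<h<\chi$, let $\nu\ll\mu$, and let $X,X_1,X_2,\dots$ be i.i.d. from $\nu$. Then*
$$L_n(X)\to_{\mathscr D}N(0,\sigma^2/\alpha^3).$$

PROOF. By Theorem 2.3 and (2.10), under $\tilde P$,
$$\Gamma(s)=\alpha s+S_{\tau(s)}+O_P(1).\tag{2.12}$$
Since $\tau(s)/s\to1/\chi$ a.s., Lemma 2.4 gives $(\chi/s)^{1/2}S_{\tau(s)}\to_{\mathscr D}N(0,\sigma^2)$. Apply Lemma 1.2.1(a). □

Under these hypotheses the overlaps affect neither the centering nor the variance. For independent digits with probabilities $p_i$, the variance is $\sigma^2=\sum_ip_i(\log p_i-\alpha\log|r_i|)^2$. The theorem applies, for example, to $\sum_jZ_jt^j$ for all $t\in(0,1)$ outside one zero-dimensional set, whenever (1.3.2) holds and $0<h<\log(1/t)$. The proof does not decide whether a specified overlapping parameter belongs to $\mathscr E$.

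## 3. Degenerate, critical and exceptional cases.

Cutler and Dawson left open the case in which $\sigma^2$ vanishes through cancellation of covariances, and suggested that stable laws might appear after renormalization. Under the hypotheses of Theorem 2.4, the next result rules out any nondegenerate limit for $\log\rho_n(X)$ on a scale tending to infinity.

THEOREM 3.1. *If $\sigma^2=0$ in Theorem 2.4, then $\log\rho_n(X)+(\log n)/\alpha=O_P(1)$.*

PROOF. We use Gordin's martingale decomposition. By (2.11), $\psi=\sum_{k\ge1}E(\xi_k\mid\mathscr F_0)$ is integrable. The variables
$$\zeta_j=\xi_j+\psi\circ T^j-\psi\circ T^{j-1}$$
are stationary ergodic martingale differences, and
$$E|\zeta_1+\dots+\zeta_n|\le\|S_n\|_2+2E|\psi|=o(n^{1/2}).$$
The weak square-function inequality of Burkholder (1973) states that
$$xP\Big(\sum_{j\le n}\zeta_j^2>x^2\Big)\le3E\Big|\sum_{j\le n}\zeta_j\Big|.$$
Thus $n^{-1}\sum_{j\le n}\zeta_j^2\to0$ in probability, and the ergodic theorem forces $\zeta_1=0$ a.s. Therefore $S_{\tau(s)}=\psi-\psi\circ T^{\tau(s)}$, which is $O_P(1)$ by (2.9). Use (2.12) and Lemma 1.2.1(b). □

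When $h=\chi$, overlaps can change the limit law. Call the family *transversal* if
$$\operatorname{Leb}\{t\in J:|\Delta(t)|\le\rho\}\le C\rho\qquad(\Delta\in\mathcal D,\ \rho>0).\tag{3.1}$$
The upper bound on the mass below uses the method of averaging over parameters, as in Pollicott and Simon (1995).

THEOREM 3.2. *Suppose the family is transversal and its ratios do not depend on $t$. Let $P$ satisfy* (1.3.2) *and $h=\chi$, so that $\alpha=1$. Then, for Lebesgue-almost every $t$ and every $\nu\ll\mu_t$,*
$$L_n(X)\to_{\mathscr D}|N(0,\sigma^2)|.$$

PROOF. For integers $s\ge1$ define
$$M_s=e^{-s}\max_{0\le j\le\tau(s)}\frac{P(Z_1,\dots,Z_j)}{|r_{Z_1\cdots Z_j}|}.$$
This does not depend on $t$. Fix $Z$, and classify a second sequence $\omega$ by the length $j$ of its common prefix with $Z_1Z_2\cdots$. If $j<\tau(s)$, then by (3.1) the two projections are within $e^{-s}$ for a set of parameters of measure at most $Ce^{-s}/|r_{Z_1\cdots Z_j}|$. The sequences with $j\ge\tau(s)$ have total probability $P(W_s)\le M_s$. Since $\tau(s)\le Cs$,
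$$\int_J\mu_t\big(I(\pi_t(Z_1Z_2\cdots),e^{-s})\big)\,dt\le CsM_s.$$
Divide by $s^3M_s$, sum over $s$ and apply Fubini's theorem. For almost every $t$ we get $\mu_t(I(X,e^{-s}))\le s^3M_s$ for all large $s$, $P$-a.s.

For the lower bound fix $t$ and let $Y_s=\lfloor e^sX\rfloor$. If $u\in\Lambda^j$ has $|r_u|\ge e^{-s-\chi_+}$, then $Y_s$ takes at most $C|r_u|e^s$ values on the cylinder of $u$. For each $j$, the pairs $(u,y)$ with such a $u$ and
$$P(Z_1\cdots Z_j=u,\ Y_s=y)<s^{-2}e^{-s}P(u)/|r_u|$$
therefore have total probability at most $Cs^{-2}$. Summing over $j\le Cs$ shows that $\mu_t(I(X,e^{-s}))\ge s^{-2}M_s$ with probability $1-O(1/s)$.

Combine the two bounds with (2.10), and pass to $\nu$ as in Theorem 2.3. Under $\tilde P$,
$$\Gamma(s)=s+\min_{0\le j\le\tau(s)}S_j+O_P(\log s).$$
Lemma 2.4 and the reflection principle give $(\chi/s)^{1/2}(s-\Gamma(s))\to_{\mathscr D}|N(0,\sigma^2)|$. Since $\Gamma$ is monotone, this extends to real $s$. Apply Lemma 1.2.1(a). □

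An example is the family
$$f_i(x)=x/3+a_i(t),\qquad(a_0,a_1,a_2,a_3)=(0,1,t,1+t),\qquad J=[0,1].\tag{3.2}$$
Here each difference $\pi_t(\omega)-\pi_t(\omega')$ with $\omega_1\ne\omega_1'$ has the form $A+Bt$ with $\max(|A|,|B|)\ge1/2$. So either $|B|\ge1/4$, or $|A+Bt|\ge1/4$ on $J$. This gives (1.3.1) and (3.1). Independent digits with four positive probabilities and entropy $\log3$ have $\sigma^2>0$. For almost every $t$ they therefore produce a nondegenerate half-normal limit.

The same family shows that the exceptional set in Theorem 2.4 is needed.

THEOREM 3.3. *In the family* (3.2), *let the digits be independent, with positive probabilities and $h<\log3$, and take $\nu=\mu_t$. For a residual set of $t$, $L_n(X)\to\infty$ in probability along a subsequence.*

PROOF. If $t$ is rational, the $4^k$ words of length $k$ give at most $C3^k$ distinct maps. So for some $k$ two of these maps coincide. Merging equal maps represents $\mu_t$ by independent letters of entropy $h_1<kh$ and ratio $3^{-k}$. Bounding the mass of an interval below by that of a cylinder, we get
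$$\limsup_{s\to\infty}\Gamma(s)/s\le h_1/(k\log3)<\alpha\quad\text{a.s.}$$
By (1.2.1), $L_n(X)\to\infty$ in probability.

Realize $X,X_1,X_2,\dots$ as the images under $\pi_t$ of fixed independent digit sequences. Then $\rho_n(X)$ is continuous in $t$, so $P(L_n(X)>j)$ is lower semicontinuous by Fatou's lemma. For each $j$ the set
$$\bigcup_{n\ge j}\{t:P(L_n(X)>j)>1-1/j\}$$
is therefore open and contains the rationals. The intersection over $j$ is the required residual set. □

For irrational $t$, distinct words in (3.2) define distinct maps. Hence the absence of exact overlaps does not suffice for the conclusion of Theorem 2.4. We have not determined whether Theorem 3.2 holds without transversality or outside a zero-dimensional set, and we have not considered $h>\chi$.

## REFERENCES

BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

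CHENG, G., FANG, X., MA, X. and ZHANG, H. (2026). Dimension drop and entropy rigidity for Salem Bernoulli convolutions. arXiv:2612.50719.

CUTLER, C. D. and DAWSON, D. A. (1990). Nearest-neighbor analysis of a family of fractal distributions. *Ann. Probab.* **18** 256–271.

DEDECKER, J. and RIO, E. (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36** 1–34.

HOCHMAN, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* **180** 773–822.

IBRAGIMOV, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* **7** 349–382.

JORDAN, T. and RAPAPORT, A. (2021). Dimension of ergodic measures projected onto self-similar sets with overlaps. *Proc. London Math. Soc.* **122** 191–206.

KITTLE, S. and KOGLER, C. (2026). The exact overlaps conjecture for self-similar measures on the real line. arXiv:2610.10511.

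LEPLAIDEUR, R. and SAUSSOL, B. (2009). Central limit theorem for dimension of Gibbs measures for skew expanding maps. arXiv:0912.3170.

OPENAI (2026). The entropy-rate dimension formula for self-similar measures on the line. Preprint, github.com/openai/math.

POLLICOTT, M. and SIMON, K. (1995). The Hausdorff dimension of $\lambda$-expansions with deleted digits. *Trans. Amer. Math. Soc.* **347** 967–983.

ROSSI, E. and SHMERKIN, P. (2018). On measures that improve $L^q$ dimension under convolution. arXiv:1812.05660.

SHMERKIN, P. (2019). On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions. *Ann. of Math.* **189** 319–391.

SIMON, K. and XIAO, J.-C. (2026). Coding multiplicity in self-similar sets on the line. arXiv:2610.18392.

ZWEIMÜLLER, R. (2007). Mixing limit theorems for ergodic transformations. *J. Theoret. Probab.* **20** 1059–1071.
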